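# Localizing stimulus-specific information: an exact criterion for full-support priors and a windowed diffusion without tail assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stimulus-wise decomposition of mutual information is local if changing the neural code near one stimulus has a vanishing effect on distant stimuli. Laquitaine et al. (2025) built a decomposition from Gaussian diffusion and stated that it is complete, positive, additive and local whenever second moments are finite. We find the exact range of the locality statement for priors with full support in $\mathbb R^d$. It holds if and only if certain critical noise levels, determined by the prior, asymptotically double when the stimulus is doubled. For densities proportional to $e^{-|x|^\alpha}$ this means $\alpha\ge1$, so even finiteness of all moments is insufficient. We then confine the diffusion to random windows. The resulting decomposition has all four properties for every joint law with finite mutual information, whatever the tails or support of the prior. If the prior has a moment of order greater than one, the effect of a local perturbation is $O(1/|x|)$. As the windows widen, the new decomposition converges in mean to the original.

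## 1 Introduction

The mutual information $I(R;X)$ between a stimulus $X$ and a neural response $R$ is a single number. To learn which stimuli account for it, one writes it as the average of an attribution $I(x)$. Such an attribution can be read as a sensitivity at $x$ only if it is little affected by how the neurons respond to remote stimuli.

Laquitaine et al. (2025) turned this requirement into a locality axiom. They proposed an attribution $I_{local}$, obtained by integrating Fisher information over all levels of Gaussian stimulus noise. Their main result states that, under finite second moments, $I_{local}$ satisfies locality together with three other axioms. We improve this result in two ways.

First, for priors of full support in any dimension, we give a necessary and sufficient condition for $I_{local}$ to be local (Theorem 1). A finite exponential moment is enough. However, locality fails for Student priors and for generalized Gaussian priors with exponent below one, which are standard models of natural-image filter outputs (Simoncelli, 1999; Huang and Mumford, 1999). The published statement therefore needs a correction. Whenever the condition fails, every binary neuron whose tuning curve is a compactly supported bump on a constant baseline is a counterexample.

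Second, we obtain the intended conclusion with no hypothesis on the prior, by changing the noise (Theorem 2). Only finiteness of $I(R;X)$ is required. Under an assumption weaker than finite variance, we also obtain the decay rate $1/|x|$. The original decomposition cannot guarantee a faster rate for any full-support prior of finite variance (Proposition 4).

## 2 Required properties of a decomposition

The stimulus $X\in\mathbb R^d$ has prior $\mu$, the response $R$ takes values in a standard Borel space, and $P$ is their joint law. A law $\tilde P$ is a *local perturbation* of $P$ if the two agree on $\{X\notin B\}$ for some ball $B$. Both the prior and the likelihood may change inside $B$. We use the axioms of Laquitaine et al.

- **Axiom 1: Completeness.** $\int I_R\,d\mu=I(R;X)$.
- **Axiom 2: Locality.** If $\tilde I$ is computed from a local perturbation of $P$, then $|I(x)-\tilde I(x)|\to0$ as $|x|\to\infty$.
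- **Axiom 3: Positivity.** $I_R(x)\ge0$.
- **Axiom 4: Additivity.** $I_{R,R'}=I_R+I_{R'|R}$, where $I_{R'|R}$ is non-negative and averages to $I(R';X\mid R)$.

Attributions may be infinite at some stimuli, and we read $|\infty-\infty|$ as zero. A decomposition is *local at $\mu$* if Axiom 2 holds for every $P$ with prior $\mu$ and every local perturbation of $P$.

*Remark: the axioms do not determine the decomposition.* Choose a bounded set $A$ of positive mass, depending only on $\mu$. Then $I(R;X)\mathbf 1_A(x)/\mu(A)$ satisfies all four axioms, although it says nothing about sensitivity. The substantive question is whether they hold for attributions that measure the information lost as noise is added to the stimulus $x$.

## 3 Earlier decompositions

The attributions of DeWeese and Meister (1999), Butts (2003) and Kostal and D'Onofrio (2018) involve the marginal response distribution. Laquitaine et al. observed that this makes them non-local. An example is the surprise $I_{surp}(x)=D_{KL}(P_{R|x}\|P_R)$. Fisher information at $x$ is local, but it gives the mutual information only asymptotically (Brunel and Nadal, 1998).

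Exact identities along a Gaussian diffusion rest on the I-MMSE formula of Guo et al. (2005). Wibisono et al. (2017) express them through statistical Fisher information, and Kong et al. (2024) use them for pointwise attributions. The posteriors involved are those of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2021).

The only previous locality argument for $I_{local}$ that we know is Appendix A of Laquitaine et al. Its second part bounds a difference of Fisher informations by $C/\gamma^2$, where $\gamma$ is the noise variance. The constant is obtained for each fixed $\gamma$, but is then treated as independent of $\gamma$. Theorem 1 shows that this gap cannot be closed under their hypotheses.

**Table 1.** Properties for joint laws with finite mutual information. The windowed decomposition $I^\ell$ is defined in Section 4.3.

| Property | $I_{surp}$ | $I_{local}$ | $I^\ell$ |
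|---|---|---|---|
| Completeness, positivity, additivity | ✓ | ✓ | ✓ |
| Local at full-support priors with an exponential moment | ✗ | ✓ | ✓ |
| Local at all priors of finite variance | ✗ | ✗ | ✓ |
| Local at all priors | ✗ | ✗ | ✓ |

## 4 Decompositions built from diffusion

### 4.1 Shannon and Fisher information

Let $X_\gamma=X+W_\gamma$, where $W$ is a Brownian motion independent of $(R,X)$. Write $\phi_\gamma$ for the density of $W_\gamma$, $p_\gamma=\mu*\phi_\gamma$ for that of $X_\gamma$, and $\xi$ for a standard Gaussian vector. With $t=1/\gamma$, the law of $(R,X)$ given $X_\gamma=y$ is

$$
dP_{y,t}=\frac{e^{tq_y(X)}}{Z_y(t)}\,dP,\qquad q_y(z)=y\cdot z-\tfrac12|z|^2,\qquad Z_y(t)=\int e^{tq_y}d\mu=\frac{p_\gamma(y)}{\phi_\gamma(y)}. \tag{1}
$$

Under this law $X$ has all moments, whatever the prior. For a joint law $\nu$, define the variance explained by the response,

$$
V(\nu)=\mathbb E_\nu\big|\mathbb E_\nu[X\mid R]-\mathbb E_\nu X\big|^2 .
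$$

Differentiating (1) shows that the Fisher information of $R$ about the noisy stimulus satisfies

$$
\operatorname{Tr}\mathcal J_\gamma(y)=\gamma^{-2}V(P_{y,1/\gamma}). \tag{2}
$$

The decomposition of Laquitaine et al. is

$$
I_{local}(x)=\frac12\int_0^\infty\mathbb E\operatorname{Tr}\mathcal J_\gamma(x+\sqrt\gamma\,\xi)\,d\gamma
=\frac12\int_0^\infty\mathbb E\,V(P_{x+\xi/\sqrt t,\,t})\,dt. \tag{3}
$$

Its completeness comes from the identity

$$
I(R;X_a\mid X_b)=\frac12\int_a^b\mathbb E\operatorname{Tr}\mathcal J_\gamma(X_\gamma)\,d\gamma,\qquad 0<a<b<\infty. \tag{4}
$$

Appendix B.1 checks that (4) needs no moments, and that completeness holds whenever $I(R;X)<\infty$.

### 4.2 An exact criterion for locality

For $K\ge2$, define the *critical noise level*

$$
\Gamma_K(x)=\inf\{\gamma>0:\ p_\gamma(x)\le K\phi_\gamma(x)\}. \tag{5}
$$

Below this level, the prior explains the observation $x$ more than $K$ times better than a stimulus at the origin does.

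A *bump neuron* is a response $R\in\{0,1\}$ with $P(R=1\mid x)=b+f(x)$. Here $b\ge0$ is constant, $f\ge0$ has bounded support, and $\int f\,d\mu>0$.

**Theorem 1.** *Let $\mu$ have full support in $\mathbb R^d$. The following are equivalent.*

*(a) $I_{local}$ is local at $\mu$.*

*(b) For at least one bump neuron, $I_{local}(x)\to0$ as $|x|\to\infty$.*

*(c) For every $K\ge2$, $\ \Gamma_K(2x)/\Gamma_K(x)\to2$ as $|x|\to\infty$.*

The proof is in Appendix A. For intuition, fix a distant observation and lower the noise. Under a light-tailed prior, the posterior leaves the central region gradually, and that region is forgotten before much information has been attributed. Under a heavy-tailed prior, the posterior passes through a phase with one mode near the centre and another far away. This phase is brief, but its variance is large enough to leave a contribution of order one. The dependence of posteriors on tail weight for extreme observations is classical (Dawid, 1973). Condition (c) determines when it breaks locality.

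### 4.3 Windowed stimulus-specific information

To prevent distant modes from competing, we reveal, along with $X_\gamma$, a cube that contains $X$ and has side comparable to $\sqrt\gamma$.

We use random dyadic grids, as in Nazarov et al. (2003). Let $U$ be uniform on $[0,1)$ and let $\sigma_i$, $i\in\mathbb Z$, be uniform on $\{0,1\}^d$, all independent. Put $s_j=2^{j+U}$. The cells of level $j$ are the cubes

$$
s_j\big(k+[0,1)^d\big)+\sum_{i<j}s_i\sigma_i,\qquad k\in\mathbb Z^d .
$$

These partitions are nested. Let $Q_j(x)$ be the level-$j$ cell containing $x$.

Fix a window width $\ell>0$ and set $\gamma_j=(s_j/\ell)^2$. For a cell $Q$, let $P^Q_{y,t}$ be $P_{y,t}$ conditioned on $X\in Q$. If $Q$ has level $j$, let $g_j(y,Q)$ be the mutual information between $R$ and the subcell $Q_{j-1}(X)$ under $P^Q_{y,1/\gamma_j}$. Define

$$
\Phi_j(x)=\frac12\int_{\gamma_j}^{\gamma_{j+1}}\mathbb E_\xi\, V\big(P^{Q_j(x)}_{x+\sqrt\gamma\xi,\,1/\gamma}\big)\frac{d\gamma}{\gamma^2},
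\qquad
\Theta_j(x)=\mathbb E_\xi\, g_j\big(x+\sqrt{\gamma_j}\,\xi,\,Q_j(x)\big), \tag{6}
$$

with both terms zero if $\mu(Q_j(x))=0$. The first term is the Fisher integral (3) within a window. The second is the information lost when the window doubles. The windowed decomposition is

$$
I^\ell(x)=\mathbb E_{\rm grid}\sum_{j\in\mathbb Z}\big(\Phi_j(x)+\Theta_j(x)\big). \tag{7}
$$

As in (3), the noise is the same for every prior and has no preferred origin or unit of length.

**Theorem 2.** *Fix $\ell>0$ and consider all joint laws with finite mutual information.*

*(a) $I^\ell$ satisfies Axioms 1–4. It is invariant under translations and dilations of stimulus space.*

*(b) If $\mathbb E|X|^p<\infty$ for some $p>1$, then every perturbation within a ball $B$ satisfies $|I^\ell(x)-\tilde I^\ell(x)|\le C/|x|$ for $|x|\ge C$. The constant depends only on $d,\ell,p,\mu$ and $B$.*

*(c) $I^\ell\to I_{local}$ in $L^1(\mu)$ as $\ell\to\infty$.*

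The proof is in Appendix B. Only cells that contain $x$ and meet $B$ can transmit a perturbation. These cells are large, and we bound their contribution by the tail of a convergent series.

### 4.4 Splitting over features

The term $\Phi_j$ is a sum over the coordinates of $X$. A subcell is specified by $d$ bits, one per coordinate, so the chain rule splits $\Theta_j$ as well. This gives $d$ non-negative, additive shares of $I^\ell$.

Suppose $X_i$ is independent of the pair formed by $R$ and the remaining coordinates. Gaussian tilting and conditioning on a cube preserve this independence, so the $i$-th share is zero. The fifth axiom of Laquitaine et al. asks for a zero share whenever $X_i$ is independent of $R$ alone. No complete decomposition can meet that literal requirement, as the parity of two independent fair bits shows.

## 5 Consequences

### 5.1 Effect of the tails of the prior

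**Corollary 3.** *Let $\mu$ have full support in $\mathbb R^d$.*

*(a) If $\mathbb Ee^{a|X|}<\infty$ for some $a>0$, then $I_{local}$ is local at $\mu$.*

*(b) If $\mathbb Ee^{|X|^\alpha}=\infty$ for some $0<\alpha<1$, then $I_{local}$ is not local at $\mu$, and every bump neuron has $\limsup_{|x|\to\infty}I_{local}(x)>0$.*

In particular, locality holds for the density proportional to $e^{-|x|^\alpha}$ exactly when $\alpha\ge1$. The criterion also decides cases between (a) and (b). On the line, locality holds for the density proportional to $e^{-|x|/\log(e+|x|)}$, which has no exponential moment.

### 5.2 Rate of decay

**Proposition 4.** *Let $\mu$ have full support and finite variance, and let $R=\mathbf 1\{|X|<1\}$. There is $c>0$ such that $I_{local}(x)\ge c/|x|$ for all large $|x|$.*

This response is a local perturbation of a silent neuron, whose attribution is zero. Thus, even for a Gaussian prior, $I_{local}$ does not improve on the rate in Theorem 2(b). The claims of this section are proved in Appendix C.

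## 6 Discussion

For full-support priors, locality of the Gaussian decomposition is decided by the tails, and one bump neuron suffices to test it. Windowing removes the restriction on the prior while keeping a Fisher term and a split over features.

Several limitations remain. Theorem 1 does not cover priors on a half-space or an orthant, although Theorem 2 does. Locality is a statement at infinity, so our counterexamples do not bear directly on bounded image data. Our constants depend on the dimension, and the grid singles out the coordinate axes. Finally, estimating (7) would require denoisers conditioned on a window and predictors for the subcell. We have not tested such an estimator.

## A Proof of the locality criterion

Positive constants $c,C$ may change from line to line. By enlarging the perturbed ball, we take it to be $B=B_\epsilon(0)$.

A bump neuron is a local perturbation of a neuron with constant firing probability, whose attribution is zero. So (a) implies (b). After some preliminaries, we prove that (c) implies (a) in A.2–A.3, and that (b) implies (c) in A.4.

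### A.1 The critical noise level

Write $\tau_K=1/\Gamma_K$. The function $Z_y$ is continuous and log-convex on $[0,\infty)$, with $Z_y(0)=1$. For $y\ne0$ it tends to infinity, by full support. Hence $\tau_K(y)$ is the unique solution of $Z_y(t)=K$, and

$$
Z_y(s\tau_K(y))\le K^s\quad(0\le s\le1),\qquad Z_y(s\tau_K(y))\ge K^s\quad(s\ge1). \tag{8}
$$

The open unit ball centred at $(2\epsilon+2)y/|y|$ lies outside $B$. Its mass is bounded below uniformly in $y$, by lower semicontinuity and compactness. On this ball $q_y\ge2\epsilon|y|$ once $|y|$ is large. Thus, for large $|y|$ and all $t\ge0$,

$$
Z^{\rm out}_y(t):=\int_{B^c}e^{tq_y}d\mu\ge c\,e^{2\epsilon t|y|},\qquad\text{and so}\qquad \tau_K(y)\le C_K/|y|. \tag{9}
$$

The set $\{(y,\gamma):\gamma>0,\ Z_y(1/\gamma)\le K\}$ is convex. Indeed, if $(y,\gamma)=\sum_i\lambda_i(y_i,\gamma_i)$ is a convex combination, then $q_y/\gamma$ is the convex combination of the $q_{y_i}/\gamma_i$ with weights $\lambda_i\gamma_i/\gamma$. So $\Gamma_K$ is a finite convex function. As $\Gamma_K(0)=0$, we always have $\Gamma_K(2y)\ge2\Gamma_K(y)$.

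Now suppose (c) holds. Iterating it gives, for every $\eta>0$,

$$
\Gamma_2(y)\le C_\eta|y|^{1+\eta}\qquad(|y|\ge1). \tag{10}
$$

On the ball $B_{|y|/2}(y)$ we have $q_y\ge3|y|^2/8$. Since $Z_y(\tau_2(y))=2$, Markov's inequality bounds the mass of this ball by $2\exp(-c_\eta|y|^{1-\eta})$. A bounded number of such balls covers each dyadic annulus. Therefore

$$
\text{(c) implies }\ \mathbb Ee^{|X|^\alpha}<\infty\ \text{ for every }0<\alpha<1. \tag{11}
$$

### A.2 Sufficiency: a fixed noisy stimulus

Assume (c). Put $D(y,t)=|V(P_{y,t})-V(\tilde P_{y,t})|$, and abbreviate $\tau=\tau_2(y)$, $q=q_y$, $Z=Z_y(t)$. We show that, as $|y|\to\infty$,

$$
\sup_{t\le\tau/4}D(y,t)=O(1),\qquad \mathcal E(y):=\int_0^\infty(1+t/\tau)^{d/2}D(y,t)\,dt\to0. \tag{12}
$$

Throughout this subsection $|y|$ is large.

*Step 1: removing the ball.* Let $P^*$ be either $P$ or $\tilde P$. Put $\nu=P^*_{y,t}$, $w=\nu(X\in B)$ and $\nu^\circ=\nu(\,\cdot\mid X\notin B)$. The law $\nu^\circ$ is the same for both choices of $P^*$.

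On $B$ we have $e^{tq}\le\Lambda:=e^{\epsilon t|y|}$. So both $Z$ and the normalizer of $\nu$ lie between $Z^{\rm out}$ and $Z^{\rm out}+\Lambda$. By (9),

$$
1-w\ge c,\qquad w\le\Lambda/Z^{\rm out}\le C(1+Z)^{-1/2}. \tag{13}
$$

Let $\pi=\nu(X\in B\mid R)$. Let $u$ and $v$ be the $\nu$-conditional means of $X$ given $(R,X\notin B)$ and $(R,X\in B)$ respectively, taken to be zero when undefined. Then

$$
|\mathbb E_\nu[X\mid R]|^2-(1-\pi)|u|^2=\pi|v|^2-\pi(1-\pi)|u-v|^2 .
$$

Here $|v|\le\epsilon$, and $(1-\pi)|u|^2\le\mathbb E_\nu[|X|^2\mathbf 1_{X\notin B}\mid R]$. Taking expectations gives

$$
\Big|\mathbb E_\nu|\mathbb E_\nu[X\mid R]|^2-(1-w)\,\mathbb E_{\nu^\circ}|\mathbb E_{\nu^\circ}[X\mid R]|^2\Big|\le CH,
\qquad H:=w+\mathbb E_\nu\big[\pi|X|^2\mathbf 1_{X\notin B}\big].
$$

Apply this also to a constant response, and call the corresponding quantity $H_0$. Subtracting the two estimates, and using $wV(\nu^\circ)\le H_0/(1-w)$, we obtain

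$$
|V(\nu)-V(\nu^\circ)|\le C(H+H_0).
$$

It therefore suffices to prove (12) with $H$ in place of $D$, for an arbitrary joint law $P^*$ whose prior agrees with $\mu$ outside $B$.

*Step 2: a bound valid for every response.* Let $\mu^r$ be the law of $X$ given $R=r$ under $P^*$. Define

$$
N_r(t)=\int_{B^c\cap\{q>0\}}e^{tq}\,d\mu^r,\qquad F(t)=\mathbb E_{P^*}\log(1+N_R(t)).
$$

Since $0<q\le|y|^2/2$ on the domain of integration, we may differentiate under the integrals. We have $F'\ge0$, and Jensen's inequality gives $0\le F\le\log(1+Z)$. Moreover,

$$
\pi(r)\le\frac{\Lambda}{\Lambda+N_r}\le\frac{\Lambda}{1+N_r}.
$$

Fix any $\kappa\ge0$. The integral of $|z|^2e^{tq}$ against $\mu^r$ over $B^c\cap\{|z|^2\le\kappa q\}$ is at most $\kappa N_r'$. On the rest of $B^c$ we use $\pi\le1$. With (13), this gives

$$
H\le C(1+Z)^{-1/2}\big(1+\kappa F'(t)+M_\kappa(t)\big),\qquad M_\kappa(t)=\int_{\{|z|^2>\kappa q\}}|z|^2e^{tq}\,d\mu, \tag{14}
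$$

where $C$ does not depend on $\kappa$.

*Step 3: using the criterion.* On $\{|z|^2>\kappa q\}$ we have $q_{2y}=2q+|z|^2/2\ge(2+\kappa/2)q$. All moments of $\mu$ are finite by (11). Hölder's inequality therefore gives, for any $p>1$,

$$
M_\kappa(t)\le C_p\,Z_{2y}\Big(\frac{pt}{2+\kappa/2}\Big)^{1/p}.
$$

By (c), $\tau_2(2y)\ge\tau/4$. We make three choices of the parameters.

1. For $t\le\tau/4$, take $\kappa=0$ and $p=2$. Then $M_0\le C$, and (14) proves the first part of (12).
2. For any $t$, take $\kappa=16t/\tau$ and $p=2$. The argument of $Z_{2y}$ is again at most $\tau/4$, so $M_\kappa\le C$.
3. Fix $K\ge2$ and $\kappa>0$, and take $p=1+\kappa/8$, so that $p/(2+\kappa/2)<1/2$. By (c), once $|y|$ is large enough, the argument is at most $\tau_K(2y)$ for all $t\le\tau_K(y)$. Then $M_\kappa\le C_\kappa K$.

*Step 4: integration in $t$.* By (8), $(1+t/\tau)^{d/2+1}\le C(1+Z)^{1/4}$. The third choice, with (9) and (14), gives

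$$
\int_0^{\tau_K(y)}(1+t/\tau)^{d/2}H\,dt\le C\kappa\log(1+K)+\frac{C_{\kappa,K}}{|y|}.
$$

For $t\ge\tau_K(y)$ we have $(1+Z)^{-1/4}\le K^{-1/8}e^{-F/8}$. The second choice therefore gives

$$
\int_{\tau_K(y)}^\infty(1+t/\tau)^{d/2}H\,dt\le C\int_{\tau_K(y)}^\infty(1+Z)^{-1/4}(1+F')\,dt\le\frac C{|y|}+CK^{-1/8},
$$

where we used (9) and $\int e^{-F/8}F'\,dt\le8$. The constants written $C$ do not depend on $\kappa$ or $K$. Letting $|y|\to\infty$, then $\kappa\to0$, then $K\to\infty$ proves (12).

### A.3 Sufficiency: averaging over the noise

By (3),

$$
|I_{local}(x)-\tilde I_{local}(x)|\le\frac12\iint\phi_{1/t}(y-x)D(y,t)\,dy\,dt .
$$

Write $\Gamma=\Gamma_2$. Choose $y_0\ge1$ so that, for $|y|>y_0$, both (9) and the first bound in (12) hold, and $\mathcal E(y)\le1$. We split the integral into two regions.

*The region where $|y|\le y_0$ or $t\le\tau_2(y)/4$.* Here $D\le C$. For $|y|>y_0$ this is (12). For $|y|\le y_0$, the tilt in (1) decreases with $|X-y|$, so $V(P^*_{y,t})\le\mathbb E_{P^*}|X-y|^2\le C$.

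By (9), this region satisfies $t|y|\le C_1+y_0t$ for some constant $C_1$. Writing $y=x+\xi/\sqrt t$, we get $t|x|\le C_1+y_0t+\sqrt t\,|\xi|$. For $|x|\ge4y_0$ this forces

$$
t\le\max\big(4C_1/|x|,\ 4|\xi|^2/|x|^2\big).
$$

The region therefore contributes $O(1/|x|)$.

*The remaining region.* Here $\phi_{1/t}\le(4t/\tau_2(y))^{d/2}\phi_{4\Gamma(y)}$, so the contribution is at most

$$
C\int_{|y|>y_0}\mathcal E(y)\,\phi_{4\Gamma(y)}(y-x)\,dy. \tag{15}
$$

By (10), $0\le\Gamma\le C|x|^{9/8}$ on $B_{3|x|}(0)$. Being convex, $\Gamma$ is then $C|x|^{1/8}$-Lipschitz on $B_{2|x|}(0)$.

For $|y-x|\le|x|^{3/4}$ and large $|x|$, it follows from (9) that $|\Gamma(y)-\Gamma(x)|\le C|x|^{7/8}\le\Gamma(x)/2$. Hence $\phi_{4\Gamma(y)}\le3^{d/2}\phi_{6\Gamma(x)}$. This part of (15) is at most $C\sup_{|y|\ge|x|/2}\mathcal E(y)$, which tends to zero.

For $|y-x|>|x|^{3/4}$ we have $|y|\le2|y-x|^{4/3}$, so $c\le\Gamma(y)\le C|y-x|^{3/2}$. The integrand in (15) is then at most $C\exp(-c|y-x|^{1/2})$, and this part also tends to zero. This proves (a).

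### A.4 Necessity

Suppose (c) fails, and fix any bump neuron, with $f$ supported in $B$. Since $\Gamma_K(2x)\ge2\Gamma_K(x)$, there are $K\ge2$, $\delta\in(0,1/4)$ and a sequence of stimuli with $|x|\to\infty$ along which

$$
\tau_K(2x)\le(1-2\delta)\tau/2,\qquad\text{where now }\tau:=\tau_K(x)\le C/|x| .
$$

We prove that $\int_{1/2}^2I_{local}(\lambda x)\,d\lambda\ge c$ far enough along this sequence, so that (b) fails.

Use the natural parameters $(\theta,s)=(ty,t)$, and set

$$
\Psi(\theta,s)=\int e^{\theta\cdot z-s|z|^2/2}\,d\mu(z),\qquad m=\nabla_\theta\log\Psi,\qquad G=\Psi^{-2}.
$$

Thus $m$ is the posterior mean. Write $V(\theta,s)$ for $V(P_{\theta/s,s})$. The function $G$ is smooth for $s>0$ and increases with $s$. From $\partial_s\Psi=-\frac12\Delta\Psi$ we get

$$
\nabla G=-2mG,\qquad \partial_sG=3|m|^2G-\tfrac12\Delta G. \tag{16}
$$

*Step 1: $G$ increases by a fixed amount.* Let $u\in[(1-2\delta)\tau,(1-\delta)\tau]$. By (8),

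$$
\Psi(ux,u)=Z_x(u)\le K^{1-\delta},\qquad\Psi(ux,u/2)=Z_{2x}(u/2)\ge K .
$$

Put $a^2=(\delta/2)\log K$ and take $|v|\le a\sqrt\tau$. The inequality $v\cdot z\le|v|^2/(2u)+u|z|^2/2$ gives $\Psi(ux+v,2u)\le K^{1-\delta/2}$. By convexity in $\theta$, at least one of the two values $\Psi(ux\pm v,u/2)$ is at least $K$.

Fix a smooth even function $\chi_0$ supported in $B_a(0)$ with $\int\chi_0^2=1$, and put $\chi(v)=\tau^{-d/4}\chi_0(v/\sqrt\tau)$. Since $G$ increases with $s$,

$$
\int\chi^2(v)\big[G(ux+v,2u)-G(ux+v,u/2)\big]dv\ge\tfrac12\big(K^{\delta-2}-K^{-2}\big). \tag{17}
$$

*Step 2: the posterior mean is large.* In what follows, functions are evaluated at $(ux+v,s)$, with $v$ in the support of $\chi$ and $u/2\le s\le2u$. These parameters stay bounded because $\tau|x|\le C$. Hence

$$
\Psi\ge\int f(z)e^{\theta\cdot z-s|z|^2/2}d\mu\ge c,\qquad\text{and so}\qquad G\le C. \tag{18}
$$

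Define $A_u=\int_{u/2}^{2u}\int\chi^2|m|^2G\,dv\,ds$. By (16) and integration by parts, the left side of (17) equals

$$
3A_u-2\int_{u/2}^{2u}\!\!\int\chi\,\nabla\chi\cdot m\,G\,dv\,ds\ \le\ 3A_u+C\sqrt{A_u}.
$$

The inequality uses Cauchy–Schwarz, (18) and $\int|\nabla\chi|^2=C/\tau$. It follows that $A_u\ge c$.

*Step 3: the neuron detects this.* Under the posterior,

$$
V\ge|\operatorname{Cov}(X,R)|^2=\big|\mathbb E[f(X)(X-m)]\big|^2\ge(\mathbb Ef(X))^2\,(|m|-\epsilon)_+^2 .
$$

By (18), $(\mathbb Ef(X))^2\ge cG$, so $V\ge c|m|^2G-C$. Also $\chi^2\le C\phi_s$ for $\tau/4\le s\le2\tau$. Since $\tau\to0$, we eventually have

$$
\int_{u/2}^{2u}\!\!\int\phi_s(v)V(ux+v,s)\,dv\,ds\ge c .
$$

Integrate over $u$, whose range has length $\delta\tau$. For fixed $s$, substitute $u=\lambda s$, so that $\lambda\in[1/2,2]$ and $du\le2\tau\,d\lambda$. By (3),

$$
c\,\delta\tau\le2\tau\int_{1/2}^2\!\int_0^\infty\!\!\int\phi_s(v)V(s\lambda x+v,s)\,dv\,ds\,d\lambda=4\tau\int_{1/2}^2I_{local}(\lambda x)\,d\lambda .
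$$

This completes the proof of Theorem 1. ∎

## B Proof of the properties of the windowed decomposition

Given $U$, the level-$j$ partition is a uniformly shifted lattice, and it determines all finer partitions. So the law of the grid is translation invariant. A dilation shifts $U$ modulo one and relabels the levels, so the law is also dilation invariant. The terms (6) are unchanged when the stimulus and the grid are transformed together. This proves the invariance claim.

Let $\Delta_j$ be the distance from the origin to the boundary of $Q_j(0)$. The uniform shift gives

$$
\Pr(\Delta_j\le r)\le2dr\,2^{-j}. \tag{19}
$$

In particular, for almost every grid, $Q_j(x)$ increases to $\mathbb R^d$ for every $x$.

### B.1 Completeness, positivity and additivity

The I-MMSE formula (Guo et al., 2005) states that, for a random vector $X$ of finite variance,

$$
I(X;\sqrt sX+\xi)=\frac12\int_0^s\mathbb E\big|X-\mathbb E[X\mid\sqrt uX+\xi]\big|^2du .
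$$

For an arbitrary prior, $X$ has finite variance given $X_b$, and also given $(X_b,R)$. Given $X_b$, observing $X_a$ amounts to an independent Gaussian measurement of $X$ with signal-to-noise ratio $1/a-1/b$. Apply the formula to both terms of

$$
I(R;X_a\mid X_b)=I(X;X_a\mid X_b)-I(X;X_a\mid X_b,R).
$$

Both are finite, since the mean-square errors are at most $\mathbb E|X-X_b|^2=db$. At precision $t$, the two errors differ by $\mathbb EV(P_{X_{1/t},t})$. With (2), this proves (4).

Fix a grid whose cells increase to $\mathbb R^d$, and put $O_j=(X_{\gamma_j},Q_{j-1}(X))$. The chain rule, followed by (4) within each cell, gives

$$
\begin{aligned}
I(R;O_j)-I(R;O_{j+1})&=I\big(R;Q_{j-1}(X)\mid X_{\gamma_j},Q_j(X)\big)+I\big(R;X_{\gamma_j}\mid X_{\gamma_{j+1}},Q_j(X)\big)\\
&=\int(\Theta_j+\Phi_j)\,d\mu .
\end{aligned}
$$

We have $I(R;X_{\gamma_j})\le I(R;O_j)\le I(R;X)$. As $j\to-\infty$, the first quantity tends to the last, by lower semicontinuity of mutual information.

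For $j\to+\infty$, let $\rho$ be the density of $P$ with respect to $P_R\otimes\mu$. The corresponding density for $(R,O_j)$ is $\rho_j=\mathbb E[\rho\mid R,O_j]$, computed under the product law. Because $I(R;X)<\infty$, Jensen's inequality shows that the functions $\rho_j\log\rho_j$ are uniformly integrable.

Any two stimuli eventually share a cell, so the total variation distance between their laws of $O_j$ tends to zero. Averaging over two independent stimuli gives $\rho_j\to1$ in $L^1$. Hence $I(R;O_j)\to0$.

Summing over $j$ proves completeness of $I^\ell$. The same two limits, with (4), prove completeness of $I_{local}$.

Positivity is immediate from (6). To define $I^\ell_{R'|R}$, replace $V(\nu)$ by $\mathbb E_\nu|\mathbb E_\nu[X\mid R,R']-\mathbb E_\nu[X\mid R]|^2$, and replace $g_j$ by the conditional information between $R'$ and the subcell given $R$. Both are non-negative. Orthogonality of conditional expectations and the chain rule give $I^\ell_{R,R'}=I^\ell_R+I^\ell_{R'|R}$. By completeness, the last term averages to $I(R';X\mid R)$.

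### B.2 Locality

Enlarge $B=B_\epsilon(0)$ so that its mass, which is the same under $P$ and $\tilde P$, is at least $1/2$. Let $|x|\ge2\epsilon$. The level-$j$ terms for the two laws agree unless $Q_j(x)$ meets $B$. This requires

$$
j\in L_x:=\{j:\ 2^j\ge|x|/(4\sqrt d)\}.
$$

A cell has $2^d$ subcells, and any law on a level-$j$ cell has variance at most $ds_j^2/4$. Thus $\Phi_j+\Theta_j\le d\ell^2/8+d\log2$. By (19), the cells that meet $B$ without containing it contribute at most $C\sum_{j\in L_x}2^{-j}\le C/|x|$ in expectation.

It remains to bound the terms on the events $E_j=\{Q_j(x)\supset B\}$. We do this for $P$, and the same argument applies to $\tilde P$.

*The Fisher terms.* On $E_j$, the cell $Q_j(x)=Q_j(0)$ has mass at least $1/2$. For $\gamma\ge\gamma_j$ its diameter is at most $\ell\sqrt{d\gamma}$. With $y=x+\sqrt\gamma\xi$, the function $|y-z|^2/(2\gamma)$ therefore varies by at most $C(1+|\xi|)$ over the cell. So the stimulus marginal of $P^{Q_j(x)}_{y,1/\gamma}$ is bounded, as a measure, by

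$$
e^{C(1+|\xi|)}\,\mathbf 1_{Q_j(0)}\,\mu. \tag{20}
$$

This gives $\mathbf 1_{E_j}\Phi_j(x)\le C4^{-j}\,\mathbb E\big[|X|^2\mathbf 1_{|X|\le 2^{j+1}\sqrt d}\big]$. Summing the geometric series,

$$
\sum_{j\in L_x}\mathbf 1_{E_j}\Phi_j(x)\le C\,\mathbb E\min\big(1,|X|^2/|x|^2\big)\to0. \tag{21}
$$

*The subcell terms.* Put

$$
a_j=\frac{\mathbf 1\{B\subset Q_j(0)\}}{\mu(B)}\int_B\Theta_j\,d\mu .
$$

By B.1, $\mathbb E_{\rm grid}\sum_ja_j\le2I(R;X)<\infty$. So $\alpha_x:=\mathbb E_{\rm grid}\sum_{j\in L_x}a_j$ tends to zero as $|x|\to\infty$.

On $E_j$, and for $z\in B$, the numbers $\Theta_j(x)$ and $\Theta_j(z)$ are averages of the same function $g_j(\cdot,Q_j(0))$, which takes values in $[0,d\log2]$. The averaging measures are Gaussians centred at $x$ and $z$. For $j\in L_x$, their $\chi^2$-divergence is

$$
e^{|x-z|^2/\gamma_j}-1\le C|x|^24^{-j}.
$$

Cauchy–Schwarz gives $\Theta_j(x)\le\Theta_j(z)+C|x|2^{-j}\sqrt{\Theta_j(z)}$. Average over $z\in B$, sum over $j$, and apply Cauchy–Schwarz again. Since $\sum_{j\in L_x}|x|^24^{-j}\le C$,

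$$
\mathbb E_{\rm grid}\sum_{j\in L_x}\mathbf 1_{E_j}\Theta_j(x)\le\alpha_x+C\sqrt{\alpha_x}\to0 .
$$

This completes the proof of (a).

### B.3 The rate

Suppose $\mathbb E|X|^p<\infty$ with $p>1$. The $p$-th moment under $\tilde P$ is at most $\mathbb E|X|^p+\epsilon^p$, so again it suffices to treat $P$. The bound (21) is at most $C\,\mathbb E|X|/|x|$.

For the subcell terms, fix $\beta\in(1/p,1)$. A distribution on $2^d$ points that puts mass $\eta$ outside a given point has entropy at most $C\eta^\beta$. Bounding $g_j$ by the entropy of the subcell, and using (20) and Markov's inequality, we get

$$
\mathbf 1_{E_j}\Theta_j(x)\le C\mu\big(Q_{j-1}(0)^c\big)^\beta\le C\min\big(1,\Delta_{j-1}^{-p\beta}\big).
$$

By (19), the expectation of the right side is at most $C2^{-j}\int_0^1v^{-1/(p\beta)}dv\le C2^{-j}$. Summing over $L_x$ gives $C/|x|$. None of these constants depends on the response or on the perturbation within $B$, which proves (b).

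### B.4 Wide windows

If $X$ has finite variance under $\nu$ and $A_n\uparrow\mathbb R^d$, then

$$
V\big(\nu(\cdot\mid X\in A_n)\big)\ge\mathbb E_\nu\big|\mathbb E_\nu[X\mathbf 1_{A_n}(X)\mid R]\big|^2-\big|\mathbb E_\nu[X\mid X\in A_n]\big|^2\to V(\nu).
$$

For fixed $x$ and $\gamma$, and almost every grid, the cell used at noise level $\gamma$ increases to $\mathbb R^d$ as $\ell\to\infty$. Dropping the terms $\Theta_j$ and applying Fatou's lemma gives $\liminf_{\ell\to\infty} I^\ell(x)\ge I_{local}(x)$. Both decompositions integrate to $I(R;X)<\infty$. By dominated convergence,

$$
\int|I^\ell-I_{local}|\,d\mu=2\int(I_{local}-I^\ell)_+\,d\mu\to0 .
$$

This proves (c) and completes the proof of Theorem 2. ∎

## C Proofs of the consequences

### C.1 Corollary 3

Part (b) follows from (11) and Theorem 1.

For (a), the bound $Z_y(t)\le\mathbb Ee^{t|y||X|}$ gives $\Gamma_K(y)\le C|y|$. By convexity, the functions $u\mapsto\Gamma_K(ru)/r$ increase with $r$. Their limit is finite and convex, hence continuous, and by (9) it is positive on the unit sphere. Dini's theorem makes the convergence uniform on that sphere. Thus $\Gamma_K(2x)/\Gamma_K(x)\to2$, and Theorem 1 applies. ∎

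### C.2 The example without an exponential moment

Let the density on $\mathbb R$ be proportional to $e^{-\psi}$, where $\psi(z)=|z|/\log(e+|z|)$. Fix $\eta\in(0,1)$. By symmetry, take $x\to+\infty$.

For $\gamma=(1+\eta)x\log x$, we have $q_x/\gamma\to0$ pointwise. Moreover $q_x$ is positive only on $(0,2x)$, where $q_x/\gamma\le\psi/(1+\eta/2)$ for large $x$. By dominated convergence, $Z_x(1/\gamma)\to1$.

For $\gamma=(1-\eta)x\log x$, the ratio $q_x/(\gamma\psi)$ tends to $(1-\eta/2)/(1-\eta)>1$ uniformly on $[\eta x,\eta x+1]$. So $Z_x(1/\gamma)\to\infty$.

Hence $\Gamma_K(x)\sim|x|\log|x|$ for every $K\ge2$, and condition (c) holds. ∎

### C.3 Proposition 4

We use the notation of A.4, with $B$ the unit ball. Let $w(\theta,s)$ be the posterior mass of $B$, and let $m_B$ be the posterior mean conditional on $B$. Both $\Psi$ and $w\Psi$ are annihilated by $\partial_s+\frac12\Delta$. Therefore

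$$
\big(\partial_s+\tfrac12\Delta\big)w=-m\cdot\nabla w,\qquad\nabla w=w(m_B-m).
$$

Since $R$ is the indicator of $B$, we also have $V\ge w|m_B-m|^2$.

Put $h(s)=\mathbb E\,w(sx+\sqrt s\,\xi,s)$. As in A.3, the posterior second moment is at most $C(1+|\theta/s|^2)$, which justifies differentiating for $s>0$. Writing $x-m=(x-m_B)+(m_B-m)$, we find

$$
h'(s)=\mathbb E\big[w\,(x-m)\cdot(m_B-m)\big]\ge-(|x|+1)\sqrt{\mathbb E\,V(sx+\sqrt s\,\xi,s)} .
$$

We have $h(0+)=\mu(B)>0$. Let $T=L/|x|$, with $L$ fixed. The noisy stimulus $y=x+\xi/\sqrt T$ satisfies $|y|\ge|x|/2$ with probability tending to one as $|x|\to\infty$. On that event, (9) gives $w\le Ce^{-L/2}$. Choosing $L$ large, we get $h(T)\le\mu(B)/2$ for all large $|x|$. Integrating $h'$ and applying Cauchy–Schwarz,

$$
\mu(B)/2\le(|x|+1)\sqrt{2T\,I_{local}(x)} .
$$

This gives $I_{local}(x)\ge c/|x|$. ∎
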